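# Metric-Hier-Prox: A Hierarchical Proximal Operator with Preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

LassoNet selects features by bounding the first-layer weights of each feature by the norm of its skip-layer weights. Its training rests on a theorem of Lemhadri, Ruan, Abraham and Tibshirani, which gives the global solution of the resulting nonconvex proximal problem. That theorem is confined to the Euclidean metric, whereas adaptive and second-order optimizers work in other metrics. Here we give an optimality condition that is necessary in every metric, and we determine exactly the metrics in which it is always sufficient. These *admissible* metrics include all diagonal ones and, for softmax networks, the dense damped Fisher and Gauss–Newton metrics. For them the proximal problem has an exact convex reformulation, with any convex penalty on the skip-layer norms and the hidden weights. We solve the original problem in linear time, and the diagonal case in nearly linear time regardless of conditioning. Without admissibility the problem is NP-hard, already for two outputs and metrics arbitrarily close to the identity. For such metrics we give an approximation scheme.

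## 1 Introduction

### 1.1 Background

LassoNet (Lemhadri et al., 2021) attaches to each feature a vector $b\in\mathbb R^k$ of skip-layer weights and a vector $W\in\mathbb R^K$ of first-layer weights. After each gradient step it solves

$$
\min_{b,W}\ \tfrac12\|b-v\|_2^2+\tfrac12\|W-U\|_2^2+\lambda\|b\|_2+\bar\lambda\|W\|_1
\quad\text{subject to}\quad \|W\|_\infty\le M\|b\|_2. \tag{1}
$$

The feasible set is not convex. Nevertheless, the proposition in Appendix B of that paper characterizes the global optimum, and the Hier-Prox algorithm finds it by sorting, in $O(K\log K+k)$ operations.

Many optimizers multiply the gradient by a matrix $H^{-1}$. The proximal step must then be taken in the metric $H$. To see why, minimize $\frac12b^2+\frac12(W-2)^2$ subject to $|W|\le|b|$, and start at the optimum $(1,1)$. A step with $H=\operatorname{diag}(2,4)$ leads to $(1/2,5/4)$. Hier-Prox sends this point to $(7/8,7/8)$, away from the optimum, while projection in the metric $H$ restores $(1,1)$. This raises the question we study: *in which metrics can the hierarchical proximal problem still be solved globally?*

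Section 2 states the general problem, and Section 3 gives its solution. Section 4 describes algorithms, and Section 5 treats the remaining metrics. Formal statements and proofs are in the Appendix.

### 1.2 Related Works

The closest results fall into three groups.

- **Hierarchy constraints.** Bien et al. (2013) bound interactions by main effects and work with a convex relaxation. Liu et al. (2014) solve the nonconvex Euclidean proximal problem for weak hierarchy by separating signs from magnitudes. Recent work with the LassoNet constraint, such as Koike et al. (2026), uses the original Hier-Prox. We know of no global solution of (1) in a general diagonal or dense metric.
- **Weighted proximal operators.** Yun et al. (2020) analyze preconditioned proximal methods. Foygel and Drton (2010), Deleu and Bengio (2021), and Yu and Jin (2026) reduce weighted group-penalty problems to a scalar equation. Their subproblems are convex and have no hierarchy constraint.
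- **Trust regions.** Moré and Sorensen (1983) characterize the global minimum of a quadratic on a ball. The device of shifting by the least eigenvalue, and then moving along its eigenvector, appears in Fortin and Wolkowicz (2004), Jeyakumar and Li (2014), and Ho-Nguyen and Kılınç-Karzan (2017). We borrow this device. In our problem there are many radii, and they are variables coupled to the hidden weights. We also prove a converse.

### 1.3 Proposed Method

We single out a class of metrics, defined by one matrix inequality, and prove the following.

1. A multiplier condition characterizes the global optima of all instances with metric $H$ **if and only if** $H$ is in this class. In that case the problem has an exact convex reformulation (Proposition 1). The LassoNet theorem is the case $H=I$.
2. Problem (1) can be solved exactly in $O(K+k)$ operations. For any diagonal metric, every coordinate of a solution can be found to relative error $\varepsilon$ in $O(K+k\log(2k)+k\log\log(1/\varepsilon))$ operations (Proposition 2). Dense metrics in the class are tractable too (Proposition 3).
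3. Outside the class the problem is NP-hard, even arbitrarily near $H=I$ (Proposition 4). For one feature and a fixed number of outputs, every metric admits an approximation scheme (Proposition 5).

## 2 Problem Formulation

A dense metric couples the features, so we treat all $d$ of them together. Let $z=(b_1,\dots,b_d,W)$ with $b_j\in\mathbb R^k$, and let $\rho(z)=(\|b_1\|,\dots,\|b_d\|)$. Norms without a subscript are Euclidean for vectors and spectral for matrices. Given a positive definite matrix $H$ and a center $\bar z$, the problem is

$$
\min_z\ F(z)=q(z)+\Psi(\rho(z),W),\qquad q(z)=\tfrac12(z-\bar z)^\top H(z-\bar z). \tag{2}
$$

The main example is the *LassoNet penalty*. Here $W=(W_1,\dots,W_d)$ with $W_j\in\mathbb R^K$, the parameters satisfy $M>0$ and $\lambda,\bar\lambda\ge0$, and

$$
\Psi(r,W)=\begin{cases}\lambda\sum_jr_j+\bar\lambda\|W\|_1&\text{if }\|W_j\|_\infty\le Mr_j\text{ for all }j,\\ +\infty&\text{otherwise.}\end{cases}
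$$

With this penalty, $d=1$ and $H=I$, problem (2) is problem (1).

## 3 Our proposal: admissible metrics

### 3.1 Background and notation

We use the following notation.

- $A_j$ is the diagonal block of $H$ belonging to $b_j$, and $\alpha_j>0$ is its least eigenvalue.
- $D=\operatorname{diag}(\alpha_1I_k,\dots,\alpha_dI_k,0)$, where the zero block belongs to $W$.
- $\nabla_j$ is the gradient in $b_j$, $F^*$ is the optimal value of (2), and $\kappa$ is the condition number of $H$.
- When $d=1$ we drop the index $j$ and write $H=\begin{pmatrix}A&E\\E^\top&G\end{pmatrix}$.

**Standing assumption.** The penalty $\Psi$ is lower semicontinuous with values in $[0,\infty]$. It is infinite unless $r\ge0$, and finite at some point with all $r_j>0$. The function $\Psi_\alpha=\Psi+\frac12\sum_j\alpha_jr_j^2$ is convex.

Under this assumption $F$ is proper, lower semicontinuous and coercive, so it has a minimizer. We put $\partial\Psi(r,W)=\partial\Psi_\alpha(r,W)-((\alpha_jr_j)_j,0)$. This is the usual subdifferential when $\Psi$ is convex, and it does not change if the $\alpha_j$ are increased.

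The assumption allows any norm of $W_j$ in the hierarchy constraint, order constraints $\|b_i\|\le\|b_j\|$ between features, and penalties such as MCP with concavity at most $\alpha_j$. Weights of deeper layers can be appended to $W$.

### 3.2 Formulation

We call $H$ **admissible** if $H\succeq D$. Two families are of particular interest.

1. *Block-diagonal metrics.* Every $H=\operatorname{diag}(A_1,\dots,A_d,G)$ is admissible. This covers the diagonal metrics of Adam, AdaGrad and RMSProp. It also allows an arbitrary dense metric $G$ on the hidden weights.
2. *Damped curvature matrices.* Let $H=\gamma I+B$ with $\gamma>0$ and $B\succeq0$, and suppose that the block of $B$ belonging to each $b_j$ is singular. Then $\alpha_j=\gamma$, so $H\succeq\gamma I\succeq D$.

In a softmax network, adding a constant to all entries of $b_j$ shifts all logits equally and changes no prediction. This direction is therefore annihilated by the Fisher matrix, the Gauss–Newton matrix, and any sum of gradient outer products or its square root. Thus the second family contains the damped natural-gradient and full-matrix AdaGrad metrics, with all their cross terms.

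Our optimality condition at a point $z$ asks for $y\in\mathbb R^d$ and subgradients $\xi_j\in\partial\|b_j\|$ such that

$$
(y,-\nabla_Wq(z))\in\partial\Psi(\rho(z),W),\qquad
\nabla_jq(z)+y_j\xi_j=0,\qquad y_j+\alpha_j\|b_j\|\ge0\quad\text{for all }j. \tag{3}
$$

The first two relations express stationarity. The number $y_j$ acts as a group-lasso coefficient, and it is negative when the hidden weights push $b_j$ outward. The last inequality limits this push.

Proposition 1 shows that (3) is always necessary, and that it is sufficient for all instances exactly when $H$ is admissible. For admissible $H$, problem (2) is equivalent to the convex program

$$
\min_{z,r}\ \widetilde F(z,r)=q(z)+\tfrac12\sum_j\alpha_j\big(r_j^2-\|b_j\|^2\big)+\Psi(r,W)
\quad\text{subject to}\quad\|b_j\|\le r_j\ \text{ for all }j. \tag{4}
$$

The restriction is not an artifact of this particular reformulation. For one feature, every inadmissible metric has LassoNet instances whose set of optimal $W$ is not convex.

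## 4 Optimization

### 4.1 Hierarchical proximal optimization

With the LassoNet penalty and a diagonal metric, the problem separates over features. So let $d=1$, $H=\operatorname{diag}(a_1,\dots,a_k,g_1,\dots,g_K)$ and $\bar z=(v,U)$. Put $c_i=a_iv_i$ and $u_i=(|U_i|-\bar\lambda/g_i)_+$. For $r\ge0$ define

$$
W_i(r)=\operatorname{sign}(U_i)\min\{u_i,Mr\},\qquad
y(r)=\lambda-M\sum_ig_i(u_i-Mr)_+,\qquad
\xi_i(r)=\frac{c_i}{a_ir+y(r)}.
$$

By convention $\xi_i=0$ if $c_i=0$, and $|\xi_i|=\infty$ if only the denominator vanishes. We say that $r$ *passes* if

$$\alpha r+y(r)\ge0\quad\text{and}\quad\|\xi(r)\|\le1.$$

Let $r^*$ be the least radius that passes, and let $e$ be a coordinate vector whose index has $a_i=\alpha$. Then a global optimum is

$$
b^*=r^*\Big(\xi(r^*)+\sqrt{1-\|\xi(r^*)\|^2}\;e\Big),\qquad W^*=W(r^*). \tag{5}
$$

For $H=I$, passing means $r+y(r)\ge\|v\|$. If the $s$ largest of the $u_i$ are clipped, this gives
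$$r^*=\frac{\big(\|v\|-\lambda+M\sum_{i\le s}u_{(i)}\big)_+}{1+sM^2},$$
which is the formula of Lemhadri et al.

Algorithm 1 evaluates (5). Its median search follows Brucker (1984). Combining a search with Newton's method to obtain a $\log\log(1/\varepsilon)$ bound is an idea of Ye (1992). Steps 4 and 5 locate the root within a constant factor, which makes the operation count independent of the data.

> **Algorithm 1: Metric-Hier-Prox**
>
> 1. If $0$ passes, return $(0,0)$.
> 2. By median search over the breakpoints $u_i/M$, find an interval containing $r^*$ on which $y(r)=\beta r+\beta'$. Call its left endpoint $r_-$.
> 3. Set $r_0=\max\{r_-,-\beta'/(\alpha+\beta)\}$. If $r_0$ passes, return (5) with $r^*=r_0$.
> 4. For the indices with $c_i\ne0$, set $w_i=|c_i|/(a_i+\beta)$ and $p_i=r_0+\beta'/(a_i+\beta)$. Let $x^*$ denote the positive solution of $f(x):=\sum_iw_i^2/(x+p_i)^2=1$. Find $J=\{i:p_i>x^*\}$ by binary search, and compute
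> $$S_0=\sum_{i\notin J}w_i^2,\qquad S_2=1-\sum_{i\in J}w_i^2/p_i^2,\qquad S_3=\sum_{i\in J}w_i^2/p_i^3.$$
> 5. If $S_2\ge0$, set $\bar x=\min\{(S_0/S_2)^{1/2},(S_0/S_3)^{1/3}\}$, reading division by zero as $\infty$. Otherwise set $\bar x=\max\{|S_2|/S_3,(S_0/S_3)^{1/3}\}$.
> 6. For the equation $f=1$, take five bisection steps on $[\bar x/3,3\bar x]$, and then $\lceil\log_2\log_2(2/\varepsilon)\rceil$ Newton steps from the left endpoint. Call the result $x$.
> 7. With $r=r_0+x$, return $b=r\,\xi(r)/\|\xi(r)\|$ and $W=W(r)$.

### 4.2 Computational Complexity

We count arithmetic operations, comparisons, square roots and cube roots at unit cost. Algorithm 1 uses $O(K+k\log(2k)+k\log\log(1/\varepsilon))$ operations. Its output is exactly feasible and has exactly the zero pattern of (5). When the $a_i$ are all equal, an exact solution takes $O(K+k)$ operations, which is optimal. This covers problem (1), as well as every diagonal metric for a network with one output.

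For a dense admissible metric we apply accelerated proximal gradient descent to (4). A solution within a factor $1+\varepsilon$ of the global optimum costs $O(\sqrt{\kappa/\varepsilon})$ products with $H$, once a least eigenpair of each $A_j$ is known. In the softmax examples these eigenpairs are explicit.

## 5 Extension to Arbitrary Metrics

Consider one feature with the LassoNet penalty. If $E=0$, the metric is admissible. If $k=1$, fixing the sign of $b$ leaves two convex quadratic programs, whatever the metric. The first remaining case is $k=2$ with $E$ of rank one.

Proposition 4 shows that this case is NP-hard, even when $\lambda=\bar\lambda=0$ and $\|H-I\|$ is below any prescribed constant. So no bound on the condition number, other than $\kappa=1$, can replace admissibility. The result is related to the hardness of quadratic programming with one negative eigenvalue (Pardalos and Vavasis, 1991). There the instance can be stored in the constraints. Here the constraints are fixed, and the instance must be stored in the center and in a small perturbation of the identity. We do this with an iterated tent map, a device familiar from depth separation for neural networks (Telgarsky, 2016).

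Approximation remains possible. Adding a positive semidefinite matrix of rank $s=\operatorname{rank}E\le k$ makes $H$ admissible. We then search a grid in these $s$ directions, as Vavasis (1992) does for indefinite quadratic programs. Proposition 5 obtains a factor $1+\varepsilon$ from $O(\log(2\kappa))\,(5+3\sqrt{\kappa/\varepsilon})^s$ convex problems. By Proposition 4, a running time polynomial in the input length and $\log(1/\varepsilon)$ is impossible unless P = NP.

## 6 Discussion

The global solvability of the LassoNet proximal step does not depend on rotational symmetry, or on separability over features. It holds under the inequality $H\succeq D$, which is also necessary for condition (3) to certify optimality in every instance.

Our results concern the proximal step, and we make no claim about global convergence of network training. The converse in Proposition 1 uses large values of $M$. For a single fixed $M$, condition (3) may be sufficient in further metrics, and it would be interesting to describe them.

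## References

- A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2, 2009.
- J. Bien, J. Taylor and R. Tibshirani. A lasso for hierarchical interactions. *Ann. Statist.*, 41, 2013.
- M. Blum, R. Floyd, V. Pratt, R. Rivest and R. Tarjan. Time bounds for selection. *J. Comput. Syst. Sci.*, 7, 1973.
- P. Brucker. An O(n) algorithm for quadratic knapsack problems. *Oper. Res. Lett.*, 3, 1984.
- T. Deleu and Y. Bengio. Structured sparsity inducing adaptive optimizers for deep learning. arXiv:2102.03869, 2021.
- C. Fortin and H. Wolkowicz. The trust region subproblem and semidefinite programming. *Optim. Methods Softw.*, 19, 2004.
- R. Foygel and M. Drton. Exact block-wise optimization in group lasso and sparse group lasso for linear regression. arXiv:1010.3320, 2010.
- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
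- J.-B. Hiriart-Urruty and C. Lemaréchal. *Convex Analysis and Minimization Algorithms II*. Springer, 1993.
- N. Ho-Nguyen and F. Kılınç-Karzan. A second-order cone based approach for solving the trust-region subproblem and its variants. *SIAM J. Optim.*, 27, 2017.
- V. Jeyakumar and G. Li. Trust-region problems with linear inequality constraints: exact SDP relaxation, global optimality and robust optimization. *Math. Program.*, 147, 2014.
- T. Koike, P. Mohan, M. Henry de Frahan, E. Qian and J. Bessac. Sparse POD mode selection and manifold dimensionality reduction with neural networks. arXiv:2605.27756, 2026.
- I. Lemhadri, F. Ruan, L. Abraham and R. Tibshirani. LassoNet: a neural network with feature sparsity. *J. Mach. Learn. Res.*, 22, 2021. arXiv:1907.12207.
- Y. Liu, J. Wang and J. Ye. An efficient algorithm for weak hierarchical lasso. *KDD*, 2014.
- J. Moré and D. Sorensen. Computing a trust region step. *SIAM J. Sci. Stat. Comput.*, 4, 1983.
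- P. Pardalos and S. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *J. Global Optim.*, 1, 1991.
- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
- S. Vavasis. Quadratic programming is in NP. *Inform. Process. Lett.*, 36, 1990.
- S. Vavasis. Approximation algorithms for indefinite quadratic programming. *Math. Program.*, 57, 1992.
- Y. Ye. A new complexity result on minimization of a quadratic function with a sphere constraint. In *Recent Advances in Global Optimization*. Princeton University Press, 1992.
- J. Yu and B. Jin. Norm-equation methods for structured group-penalized regression. arXiv:2611.25668, 2026.
- J. Yun, A. Lozano and E. Yang. A general family of stochastic proximal gradient methods for deep learning. arXiv:2007.07484, 2020.

## Appendix A. Proofs

### A.1 Proof of the Characterization of Global Optima

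**Proposition 1.** *Let $H$ be positive definite, and let $\Psi$ satisfy the standing assumption.*

*(a) If $H$ is admissible, then (4) is convex and has value $F^*$. Each feasible $(z,r)$ can be converted to a point $z'$ with the same $W$, with $\rho(z')=r$, and with $F(z')\le\widetilde F(z,r)$. The optimal pairs $(\rho(z),W)$ of (2) form a convex set.*

*(b) If $H$ is admissible, then $z$ is a global minimizer of (2) if and only if it satisfies (3).*

*(c) For every $H$, each global minimizer of (2) satisfies (3).*

*(d) If $H$ is not admissible, take the LassoNet penalty with $\bar\lambda=0$, any $\lambda\ge0$, and any sufficiently large $M$. Then for some center, a point that is not a global minimizer satisfies (3).*

*(e) If $H$ is not admissible and $d=1$, take the LassoNet penalty with $\lambda=\bar\lambda=0$ and any sufficiently large $M$. Then for some center, the set of optimal $W$ is not convex.*

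**Proof.** Put $Q=H-D$ and $c=H\bar z$. Up to a constant,

$$\widetilde F(z,r)=\tfrac12z^\top Qz-c^\top z+\Psi_\alpha(r,W).$$

**Proof of Point (a).** Since $Q\succeq0$, problem (4) is convex. Let $e_j$ be a unit eigenvector of $A_j$ for $\alpha_j$, padded with zeros, with its sign chosen so that $c^\top e_j\ge0$. Then $e_j^\top Qe_j=0$, and $Q\succeq0$ forces $Qe_j=0$.

Given a feasible $(z,r)$, choose $t_j\ge0$ with $\|b_j+t_je_j\|=r_j$, and put $z'=z+\sum_jt_je_j$. Then

$$F(z')=\widetilde F(z',r)=\widetilde F(z,r)-\sum_jt_jc^\top e_j\le\widetilde F(z,r).$$

In the other direction, $\widetilde F(z,\rho(z))=F(z)$ for every $z$. So the two problems have the same value and the same optimal pairs $(r,W)$. These pairs form a projection of the convex solution set of (4).

**Proof of Point (b).** By (a), $z$ solves (2) exactly when $(z,r)$ with $r=\rho(z)$ solves (4). The interior of the feasible cone of (4) meets the domain of $\widetilde F$: take all $b_j=0$, and a point of $\operatorname{dom}\Psi$ with $r>0$. Hence the subdifferential sum rule applies (Rockafellar, 1970, Theorem 23.8).

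At a point with $\|b_j\|=r_j$, the normal cone of $\{\|b_j\|\le r_j\}$ is $\{\nu_j(\xi_j,-1):\nu_j\ge0,\ \xi_j\in\partial\|b_j\|\}$. Optimality is therefore equivalent to the existence of such $\nu_j$ and $\xi_j$ with

$$\nabla_jq(z)-\alpha_jb_j+\nu_j\xi_j=0,\qquad(\nu,-\nabla_Wq(z))\in\partial\Psi_\alpha(r,W).$$

Since $b_j=r_j\xi_j$, the substitution $y_j=\nu_j-\alpha_jr_j$ turns this into (3).

**Proof of Point (c).** Let $z$ minimize $F$, and let $L=\|H\|$. Then $z$ also minimizes
$$z'\mapsto F(z')+\tfrac12(z'-z)^\top(LI-H)(z'-z).$$
Up to a constant, this is an instance of (2) with the admissible metric $LI$, and its quadratic part has gradient $\nabla q(z)$ at $z$. Point (b) gives the first two relations of (3), together with $y_j\ge0$ whenever $b_j=0$.

Suppose $b_j\ne0$. For a unit vector $e\in\mathbb R^k$, replace $b_j$ by its reflection $b_j-2(e^\top b_j)e$. This leaves $\Psi$ unchanged. As $\nabla_jq=-y_jb_j/\|b_j\|$, the change in $q$ is

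$$2(e^\top b_j)^2\big(e^\top A_je+y_j/\|b_j\|\big),$$

which must be nonnegative. Unit vectors with $e^\top b_j\ne0$ are dense in the sphere. Therefore $\alpha_j+y_j/\|b_j\|\ge0$.

**Proof of Point (d).** Choose $\delta=(x_1,\dots,x_d,V)$ with $\delta^\top Q\delta<0$. After a small perturbation, all $x_j$ are nonzero. Put

$$\Delta_j=V_{j1}/M,\qquad r_j=(\|x_j\|-\Delta_j)/2.$$

For large $M$, both $r_j$ and $r_j+\Delta_j$ exceed $\|x_j\|/4$. Define $z$ by $b_j=-r_jx_j/\|x_j\|$ and $W_j=(Mr_j,0,\dots,0)$. This point is feasible. Since $\|b_j+x_j\|=r_j+\Delta_j$ and $W_{j1}+V_{j1}=M(r_j+\Delta_j)$, the point $z+\delta$ is also feasible for large $M$.

Let $\omega_j=(\lambda+\alpha_jr_j)/M$. Since $H$ is invertible, we can choose the center so that

$$\nabla_jq(z)=\alpha_jb_j,\qquad\nabla_{W_j}q(z)=-(\omega_j,0,\dots,0).$$

Then (3) holds with $y_j=\lambda-M\omega_j=-\alpha_jr_j$, where $\omega_j\ge0$ is the multiplier of the tight constraint $W_{j1}\le Mr_j$. However,

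$$
F(z+\delta)-F(z)=\tfrac12\delta^\top H\delta-\sum_j\alpha_jr_j(\|x_j\|+\Delta_j)
=\tfrac12\delta^\top Q\delta+\tfrac12\sum_j\alpha_j\Delta_j^2.
$$

This is negative for large $M$.

**Proof of Point (e).** Choose $\delta=(x,V)$ with $\delta^\top H\delta<\alpha\|x\|^2$. Then $x\ne0$, and we scale so that $\|x\|=1$. Take $W^\circ=(M,0,\dots,0)$ and the center $(0,W^\circ)$. Define $\phi(W)=\min_bF(b,W)$. This function is finite and lower semicontinuous, and it grows at least quadratically. Moreover $\phi(W^\circ)=\alpha/2$.

With $\vartheta=1+\|V\|_\infty/M$, the points $(\pm\vartheta x,W^\circ\pm V)$ are feasible. Their common objective value tends to $\frac12\delta^\top H\delta<\alpha/2$ as $M\to\infty$. So for large $M$, the convex envelope $\check\phi$ satisfies $\check\phi(W^\circ)<\phi(W^\circ)$.

For a lower semicontinuous function of superlinear growth, the infimum defining the convex envelope is attained (Hiriart-Urruty and Lemaréchal, 1993, Section X.1.5). Thus there is a finite convex combination $W^\circ=\sum_l\pi_lW^l$, with all $\pi_l>0$, such that $\check\phi(W^\circ)=\sum_l\pi_l\phi(W^l)$.

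Take $p\in\partial\check\phi(W^\circ)$. The function $\phi(W)-\check\phi(W^\circ)-p^\top(W-W^\circ)$ is nonnegative and has $\pi$-average zero. It therefore vanishes at each $W^l$, while it is positive at $W^\circ$. Hence the minimizers of $\phi(W)-p^\top W$ do not form a convex set. Finally, subtracting $p^\top W$ from $q$ only changes the center and adds a constant. ∎

### A.2 Proof of Correctness of the Algorithms

**Proposition 2.** *In the setting of Section 4.1:*

*(a) The point (5) is a global minimizer.*

*(b) For $0<\varepsilon\le1/4$, Algorithm 1 returns a feasible point with $|b_i-b_i^*|\le\varepsilon|b_i^*|$ and $|W_i-W_i^*|\le\varepsilon|W_i^*|$ for all $i$. It uses $O(K+k\log(2k)+k\log\log(1/\varepsilon))$ operations, with an absolute constant.*

*(c) If $a_1=\dots=a_k$, then (5) can be computed exactly in $O(K+k)$ operations.*

**Proof of Point (a).** Each function $a_ir+y(r)$ is continuous, strictly increasing and unbounded. So the passing radii form a closed half-line $[r^*,\infty)$.

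For any $r\ge0$, put $\omega_i=g_i(u_i-Mr)_+$. Considering the cases $u_i>0$ and $u_i=0$ separately, we find

$$g_i(U_i-W_i(r))\in\bar\lambda\,\partial|W_i(r)|+\omega_i\operatorname{sign}(U_i).$$

Also, $\omega_i>0$ only if the constraint $\operatorname{sign}(U_i)W_i\le Mr$ is tight, and $y(r)=\lambda-M\sum_i\omega_i$. Thus $(y(r),-\nabla_Wq)\in\partial\Psi(r,W(r))$.

It remains to find $\xi^*\in\partial\|b^*\|$ with $(a_ir^*+y(r^*))\xi_i^*=c_i$ for all $i$, and to check that $\|b^*\|=r^*$. If $r^*=0$ or $\|\xi(r^*)\|=1$, take $\xi^*=\xi(r^*)$. Otherwise the minimality of $r^*$ forces $\alpha r^*+y(r^*)=0$. Then $c_i=0$ whenever $a_i=\alpha$, so $e$ is orthogonal to $\xi(r^*)$. The vector in parentheses in (5) is then a unit vector with the required property. So (3) holds, and Proposition 1(b) applies.

**Proof of Point (b).** *Steps 1–3.* Keep an interval containing $r^*$, initially $[0,\infty)$, and the list of breakpoints in its interior. The contribution of all other indices to $y$ is affine on the interval, and we store it as two running sums. Testing the median of the list halves the list.

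Medians are found in linear time (Blum et al., 1973), so a round costs $O(k)$ plus a constant times the length of the list. The total is $O(K+k\log(2K))$. This is $O(K+k\log(2k))$, because $k\log(K/k)\le K$.

At the end, $\beta\ge0$ and $r_-\le r_0\le r^*$. If $r_0$ passes, then $r^*=r_0$. Otherwise $r^*>r_0$, so $\alpha r^*+y(r^*)>0$, and minimality gives $\|\xi(r^*)\|=1$. We have $p_i=(a_ir_0+y(r_0))/(a_i+\beta)\ge0$. Hence $f$ is strictly decreasing on $(0,\infty)$, and $x^*=r^*-r_0$.

*Steps 4–5.* For $p_i>0$, we have $p_i>x^*$ exactly when $f(p_i)<1$. So sorting and binary search find $J$ in $O(k\log(2k))$ operations.

$$\text{Claim:}\qquad\bar x/3\le x^*\le3\bar x.$$

For $i\notin J$, the ratio $x^{*2}/(x^*+p_i)^2$ lies in $[1/4,1]$. For $i\in J$ and $t=x^*/p_i\in(0,1)$, we have
$$\frac{1-(1+t)^{-2}}t=\frac{2+t}{(1+t)^2}\in[3/4,2].$$
Therefore $f(x^*)=1$ can be written as

$$\theta S_0=S_2x^{*2}+\theta'S_3x^{*3}\qquad\text{for some }\theta\in[1/4,1],\ \theta'\in[3/4,2]. \tag{6}$$

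We distinguish two cases.

1. $S_2\ge0$. At least one of $S_0,S_3$ is positive, so (6) gives $S_0>0$. Each term on the right of (6) is at most $S_0$, so $x^*\le2\bar x$. One of them is at least $S_0/8$. Hence $x^*\ge(S_0/(8S_2))^{1/2}$ or $x^*\ge(S_0/(16S_3))^{1/3}$, and so $x^*\ge\bar x/3$.
2. $S_2<0$. Now $S_3>0$ and $\theta'S_3x^{*3}=\theta S_0+|S_2|x^{*2}$. The left side is at least each term on the right, so $x^*\ge\bar x/2$. It is at most twice the larger term, so $x^*\le\frac83\bar x$.

This proves the claim.

*Steps 6–7.* After five bisections, the left endpoint $x$ satisfies $\eta:=(x^*-x)/x\le1/4$. The function $f$ is convex and decreasing, $f''$ is decreasing, and $f''(x)\le3|f'(x)|/x$. By Taylor's theorem, the next Newton iterate $x^+$ lies in $[x,x^*]$ and satisfies

$$x^*-x^+\le\frac{f''(x)}{2|f'(x)|}(x^*-x)^2\le\frac{3(x^*-x)^2}{2x}.$$

So each step replaces $\frac32\eta$ by at most its square. After $n$ steps $\eta\le2^{-2^n}$, and at termination $\eta\le\varepsilon/2$.

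Since $r_0\ge0$ and $p_i\ge0$, the ratios $r^*/r$, $W_i^*/W_i(r)$ and $\xi_i(r)/\xi_i(r^*)$ lie in $[1,1+\eta]$ on the nonzero coordinates, and the zero coordinates agree. Thus $\|\xi(r)\|\in[1,1+\eta]$ and $b_i/b_i^*\in[(1+\eta)^{-2},1+\eta]$. This gives the stated accuracy. The output is feasible because $\|b\|=r$.

**Proof of Point (c).** Passing now means $\alpha r+y(r)\ge\|c\|$. Once $\|c\|$ is known, the median search costs $O(K)$ in total. If $0$ does not pass, then $r^*=(\|c\|-\beta')/(\alpha+\beta)$. ∎

**Proposition 3.** *Let $H$ be admissible, and let $\Psi$ be the LassoNet penalty.*

*(a) Given a least eigenpair of each $A_j$, a point with $F\le(1+\varepsilon)F^*$ can be found in $\lceil2\sqrt{\kappa/\varepsilon}\rceil$ iterations with step size $1/\|H\|$. Each iteration costs one product with $H$ and $O(d(K+k))$ further operations.*

*(b) For rational data, $F^*$ can be computed to additive error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

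**Proof of Point (a).** In (4), the best radius for a given $z$ is $r_j=\max\{\|b_j\|,\|W_j\|_\infty/M\}$. Eliminating $r$ leaves the convex quadratic $q(z)-\frac12z^\top Dz$ plus a finite convex function. The gradient of the quadratic is Lipschitz with constant $L=\|H\|$.

The Euclidean proximal map of the second function, with step $1/L$, separates over features. At a point $(v,U)$, put $u_i=(|U_i|-\bar\lambda/L)_+$. The map is obtained by minimizing

$$\tfrac12\alpha_jr^2+\lambda r+\tfrac L2(\|v\|-r)_+^2+\tfrac L2\sum_i(u_i-Mr)_+^2$$

over $r\ge0$, then projecting $v$ onto the ball of radius $r$ and clipping the soft-thresholded $U$ at $Mr$. The derivative in $r$ is increasing and piecewise linear, so median search finds the minimizer in linear time.

For such a composite convex problem, $t$ steps of FISTA from $\bar z$ leave a gap of at most $2L\|\bar z-z^*\|^2/(t+1)^2$, where $z^*$ is any minimizer (Beck and Teboulle, 2009, Theorem 4.4). By Proposition 1(a), we may take $z^*$ to be a minimizer of (2). Then $\|\bar z-z^*\|^2\le2F^*/\lambda_{\min}(H)$, and the gap is at most $4\kappa F^*/(t+1)^2$. We finish with the conversion in Proposition 1(a).

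**Proof of Point (b).** The inequality $F(z^*)\le F(0)$ gives $\|z^*\|\le(1+\sqrt\kappa)\|\bar z\|$. We may therefore add constraints $r_j\le R_0$ to (4), with $R_0\ge1$ of polynomial bit length. Replace each $\alpha_j$ by a nonnegative rational in $[\alpha_j-\varepsilon/(dR_0^2),\alpha_j]$. This preserves convexity and changes the objective by at most $\varepsilon/2$. The result is a rational convex program over an explicit convex body. The ellipsoid method finds its value to accuracy $\varepsilon/2$ in polynomial time (Grötschel et al., 1988). ∎

### A.3 Proofs for Arbitrary Metrics

**Proposition 4.** *Fix $k\ge2$ and a rational $\tau\in(0,1)$. Consider rational instances of (2) with the LassoNet penalty and*

$$d=1,\qquad M=1,\qquad\lambda=\bar\lambda=0,\qquad\operatorname{rank}E\le1,\qquad\|H-I\|\le\tau.$$

*It is NP-hard to decide whether $F^*$ is at most a given rational. Unless P = NP, no algorithm computes $F^*$ to additive error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

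**Proof.** We reduce from Partition: given integers $n_1,\dots,n_N$, decide whether $\sum_in_i\sigma_i=0$ for some $\sigma\in\{\pm1\}^N$.

*Step 1: a circuit with one real input.* For $t\in\mathbb R$ define

$$x_1=t,\qquad x_{i+1}=3|x_i|-2,\qquad s_i=\tfrac12\big(|3x_i+1|-|3x_i-1|\big)\in[-1,1],$$

$$o(t)=\sum_{i=1}^N(1-|s_i|)+\Big|\sum_{i=1}^Nn_is_i\Big|.$$

If $o(t)=0$, then $s$ is a partition. Conversely, given a partition $\sigma$, put $x_{N+1}=1$ and $x_i=\sigma_i(x_{i+1}+2)/3$ for $i=N,\dots,1$. Then $|x_i|\in[1/3,1]$ and $s=\sigma$, so $o$ has a zero in $[-1,1]$.

The computation of $o$ takes $m=4N+1$ absolute values. It therefore has the form

$$\zeta_i=|\ell_i(t,\zeta_1,\dots,\zeta_{i-1})|\quad(i\le m),\qquad o=\ell_{m+1}(t,\zeta),$$

with rational affine functions $\ell_i$.

Let $\eta=\min\{\tau/30,1/(9m)\}$. Rescaling $\zeta_i$ and $\ell_i$ by $\gamma^i$, for $\gamma>0$, preserves the zeros of $o$ and multiplies every coefficient by a positive power of $\gamma$. Choose $\gamma$ of polynomial bit length so that the squares of all coefficients, including constant terms, sum to at most $\eta^2$. Then for all $t$ and $\zeta$,

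$$\sum_{i=1}^{m+1}\ell_i^2\le\eta^2(1+t^2+\|\zeta\|^2). \tag{7}$$

*Step 2: the instance.* Let $L=\lceil2m/\eta^2\rceil$ and $W=(Z,X,Y)\in\mathbb R^L\times\mathbb R^m\times\mathbb R^m$. Let $\mu$ be the mean of the entries of $Z$, and put $p=\mu\mathbf1-X$ and $p'=\mu\mathbf1-Y$. Evaluate each $\ell_i$ at $t=b_1$ and $\zeta=p+p'$. Define

$$\Gamma=\sum_{i=1}^m\big[(p_i-p_i'-\ell_i)^2+2p_ip_i'\big]+\ell_{m+1}^2,$$

$$\Theta=\|b\|^2+\sum_{l=1}^L\Big(Z_l-1-\frac1L\Big)^2-1-\frac1L+\Gamma.$$

With $S=\|p\|^2+\|p'\|^2$ and $r=\|b\|$, expanding gives the identities

$$\Gamma=S-2\sum_{i=1}^m(p_i-p_i')\ell_i+\sum_{i=1}^{m+1}\ell_i^2, \tag{8}$$

$$\Theta=(r-1)^2+\|Z-\mathbf1\|^2+2(r-\mu)+\Gamma. \tag{9}$$

Let $z^\top Hz$ be the homogeneous quadratic part of $\Theta$. The only coordinate of $b$ in $\Gamma$ is $b_1$, so $\operatorname{rank}E\le1$.

For $\|z\|=1$ we have $|\mu|\le L^{-1/2}$, and hence $\|(p,p')+(X,Y)\|\le\eta$. It follows that $S\le4$ and $\big|S-\|(X,Y)\|^2\big|\le3\eta$. The vector of linear parts of the $\ell_i$ has norm at most $\eta\sqrt{1+2S}\le3\eta$. By (8),

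$$|z^\top Hz-1|\le3\eta+2\sqrt8\cdot3\eta+9\eta^2\le30\eta\le\tau.$$

So $\|H-I\|\le\tau$. Completing the square gives $\Theta=2q-\theta_0$, where the center $\bar z$ and the constant $\theta_0$ are rational and computable in polynomial time. We now show that some feasible point has $\Theta\le0$ exactly when a partition exists.

*Step 3: a partition gives $\Theta=0$.* Take a zero $t\in[-1,1]$ of $o$, a unit vector $b$ with $b_1=t$, and $Z=\mathbf1$. Run the circuit at $t$. Set $p_i=(\ell_i)_+$ and $p_i'=(-\ell_i)_+$, that is, $X=\mathbf1-p$ and $Y=\mathbf1-p'$. By (7), $\|\zeta\|^2\le\eta^2(2+\|\zeta\|^2)$, so $\|\zeta\|\le1$. The entries of $X$ and $Y$ therefore lie in $[0,1]$, and the point is feasible. Every term of (9) vanishes.

*Step 4: $\Theta\le0$ gives a partition.* Take a feasible point with $\Theta\le0$, and put $g=r-\mu$. Feasibility gives $g\ge0$ and $p_i,p_i'\ge-g$.

Using $2|p_i-p_i'||\ell_i|\le\frac12(p_i^2+p_i'^2)+4\ell_i^2$ in (8), and then (7), we obtain
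$$\Gamma\ge\tfrac12S-3\eta^2(1+r^2+2S).$$
Since $r^2\le2+2(r-1)^2$, identity (9) yields

$$0\ge(1-6\eta^2)(r-1)^2+\big(\tfrac12-6\eta^2\big)S-9\eta^2.$$

Therefore $S\le36\eta^2$, and $\|p\|_1+\|p'\|_1\le6\eta\sqrt{2m}<1$.

The bounds $p_i,p_i'\ge-g$ imply $p_ip_i'\ge-g(|p_i|+|p_i'|)$. Apart from $2g$ and the products $2p_ip_i'$, all terms in (9) and in the definition of $\Gamma$ are squares. Hence

$$0\ge\Theta\ge2g\,(1-\|p\|_1-\|p'\|_1),$$

which forces $g=0$. Now $p,p'\ge0$, so every term is nonnegative and must vanish. This gives $p_ip_i'=0$ and $p_i-p_i'=\ell_i$, so that $\zeta_i=p_i+p_i'=|\ell_i|$. It also gives $\ell_{m+1}=0$. Thus $o(b_1)=0$, and a partition exists.

*Step 5: the gap.* By (9), $\Theta$ is a rational quadratic polynomial in $(t,r,W)$. Since $k\ge2$, these variables range over the whole polyhedron $\{|t|\le r,\ \|W\|_\infty\le r\}$. A rational quadratic program that attains its minimum has a rational minimizer of polynomial bit length (Vavasis, 1990). So if the minimum of $\Theta$ is positive, it is at least $2^{-P}$, where $P$ is polynomial in the input length. Computing $F^*$ to accuracy $2^{-P-3}$ would therefore decide Partition. ∎

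**Proposition 5.** *Let $\Psi$ satisfy the standing assumption.*

*(a) Suppose that $H+R^\top R$ is admissible, where $R$ has $s\ge1$ rows and $R^\top R\preceq\chi H$. Then a point with $F\le(1+\varepsilon)F^*$ can be found by solving at most*
$$1+\big(1+\log_2(1+\chi)\big)\big(5+3\sqrt{\chi/\varepsilon}\big)^s$$
*convex programs of the form (4).*

*(b) If $d=1$ and $E\ne0$, such a matrix $R$ exists with $s=\operatorname{rank}E$ and $\chi=\kappa-1$.*

**Proof of Point (a).** For $t\in\mathbb R^s$, let $z_t$ minimize $F(z)+\frac12\|R(z-\bar z)-t\|^2$. Up to a constant, this is an instance of (2) with metric $H+R^\top R$. The standing assumption persists, because the $\alpha_j$ can only increase. So one convex program yields $z_t$.

Let $z^*$ minimize $F$, and put $t^*=R(z^*-\bar z)$. Comparing $z_t$ with $z^*$, and using $\Psi\ge0$, we get

$$F(z_t)\le F^*+\tfrac12\|t-t^*\|^2,\qquad\|t^*\|^2\le2\chi F^*.$$

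In particular $F^*\le F(z_0)\le(1+\chi)F^*$. If $F(z_0)=0$, we are done. Otherwise one of the values $V=2^{-l}F(z_0)$, for integers $0\le l\le\log_2(1+\chi)$, lies in $[F^*,2F^*]$.

For each of these values, compute $z_t$ at all points of the cubic grid of spacing $2\sqrt{\varepsilon V/s}$ that have norm at most $\sqrt{2\chi V}+\sqrt{\varepsilon V}$. Return the best point found. For the correct $V$, some grid point is within $\sqrt{\varepsilon V}$ of $t^*$, and it gives $F(z_t)\le F^*+\varepsilon V/2\le(1+\varepsilon)F^*$.

The cells of these grid points lie in the ball of radius $\sqrt{2\chi V}+2\sqrt{\varepsilon V}$. The unit ball has volume at most $(2\pi\mathrm e/s)^{s/2}$. So the number of points for each $V$ is at most

$$\Big(\tfrac12\sqrt{2\pi\mathrm e}\,\big(\sqrt{2\chi/\varepsilon}+2\big)\Big)^s\le\big(5+3\sqrt{\chi/\varepsilon}\big)^s.$$

**Proof of Point (b).** Take a singular value decomposition $A^{-1/2}EG^{-1/2}=\sum_{i=1}^s\sigma_i\mathbf u_i\mathbf v_i^\top$. The two vectors $(A^{-1/2}\mathbf u_i,\pm G^{-1/2}\mathbf v_i)$ have the same Euclidean length, and the quadratic form of $H$ takes the values $2(1\pm\sigma_i)$ on them. Hence $\sigma_i<1$ and $(1+\sigma_i)/(1-\sigma_i)\le\kappa$. Equivalently, $2\sigma_i/(1-\sigma_i)\le\kappa-1$.

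For $z=(b,W)$, put $X_i=\mathbf u_i^\top A^{1/2}b$ and $Y_i=\mathbf v_i^\top G^{1/2}W$. Define $(Rz)_i=\sqrt{\sigma_i}(X_i-Y_i)$. The cross term of $\|Rz\|^2$ is $-2\sum_i\sigma_iX_iY_i=-2b^\top EW$. So $H+R^\top R$ is block diagonal, and hence admissible. Finally,

$$z^\top Hz\ge\sum_i\big(X_i^2+Y_i^2+2\sigma_iX_iY_i\big)\ge\sum_i\frac{1-\sigma_i}2(X_i-Y_i)^2\ge\frac{\|Rz\|^2}{\kappa-1}.$$

This shows that $R^\top R\preceq(\kappa-1)H$. ∎
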